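\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\FM}{\mathsf{FM}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\VPCKR}{\mathit{VPCKR}}
\newcommand{\VPNash}{\mathit{VPNash}}
\newcommand{\classP}{\mathsf{P}}
\newcommand{\coNEXPNP}{\mathrm{coNEXP}^{\mathrm{NP}}}
\newcommand{\Buchi}{\mathrm{B\ddot{u}chi}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Verification with Common Knowledge of Rationality and a Binary
Memory Bound Is 2EXPTIME-Complete for Muller Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Common Knowledge of Rationality with a Memory Bound}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Rational verification asks whether a specification holds whenever the
players of a game behave rationally. Nakanishi, Takata and Seki based this
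problem on common knowledge of rationality (CKR), analyzed it for positional
strategies, and left finite-memory strategies as future work.
In this paper, we consider turn-based graph games with Muller objectives
given by Boolean formulas, where every strategy and every deviation has at
most $k$ memory states. We prove that verification under CKR is
2EXPTIME-complete when $k$ is given in binary, already for three players.
In contrast, the same problem for Nash equilibria is in $\coNEXPNP$, and
verification under CKR is PSPACE-complete when memory is finite but
unbounded. We also construct three-player games with $N$ vertices and
$k=2^{\Theta(N)}$ in which the specification can fail under CKR, but only in
epistemic models with $2^{2^{\Omega(N)}}$ worlds.
\end{abstract}

\section{Introduction}

Games on finite graphs model systems whose components pursue separate goals.
The players move a token along the edges, and each player wins if the
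resulting infinite path satisfies her objective.
\emph{Rational verification} asks whether a specification holds on every
path that rational players can produce. Rationality usually means playing a
Nash equilibrium (NE), which treats each player as if she knew the
strategies of the others.

Nakanishi, Takata and Seki~\cite{NTS24} removed this assumption by using
epistemic models. Such a model has a strategy profile in each of its worlds,
and a player may be unable to tell some worlds apart. She is rational if no
other strategy is at least as good in all the worlds she considers possible
and better in one of them. The problem $\VPCKR$ asks whether the
specification holds wherever rationality is common knowledge (CKR).
Its variant $\VPCKR_{\classP}$ admits only models of polynomial size, and
$\VPNash$ admits only NE. For positional strategies and Muller objectives,
they showed that $\VPCKR$ is $\Sigma^{\classP}_2$-hard and in $\coNEXPNP$.
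They proposed finite-memory strategies as a case to study next.

In this paper, we determine how far their upper bound and their restriction
to small models carry over to strategies with at most $k$ memory states.
The bound $k$ applies to all players and also to their deviations.
\begin{itemize}
\item When $k$ is given in binary, $\VPCKR$ is 2EXPTIME-complete
(Theorem~\ref{th:main}). Hardness holds for three players, two of whom have
B\"uchi objectives. Thus the $\coNEXPNP$ bound does not extend to this
setting unless $\coNEXPNP=\mathrm{2EXPTIME}$, although it does hold for
$\VPNash$ and $\VPCKR_{\classP}$.
\item For three players, $N$ vertices and suitable $k=2^{\Theta(N)}$, the
smallest model that refutes a specification can have $2^{\Omega(kN)}$
worlds. This is doubly exponential in $N$, and the exponent is optimal up to
a factor $O(\log(kN))$ (Theorem~\ref{th:size}).
\end{itemize}
The problem is in EXPTIME for $k=1$ and in PSPACE for $k\ge(N+2)!$.
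By the time hierarchy theorem, the intermediate bounds are therefore
strictly harder than both extremes.

The arena is given explicitly, and only the number $k$ is succinct.
The obstacle to a lower bound is that moves are public. A player with memory
can adapt to what she sees, and with enough memory CKR yields the same
answers as NE. In our games, a judge makes two players repeat strings of
$\log_2 k$ bits, which uses up all their memory. Each of their strategies is
then forced to be a table with $k$ entries, and the judge can check that the
two tables are consecutive configurations of an exponential-space machine.
A losing player can justify her strategy only by considering two further
worlds possible, one for each successor of her configuration. Common
knowledge then requires the entire computation tree to exist.

\subsection*{Related work}
The closest work is~\cite{NTS24}, whose definitions we use. Its notion of
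rationality is taken from Bonanno~\cite{Bo15}, who characterizes CKR in
finite games by the iterated deletion of inferior profiles, following
Stalnaker~\cite{St94}. Our upper bound applies this procedure directly.
The complexity of other deletion procedures has been studied for explicit
matrices~\cite{Pa16}, and for graph games without a memory
bound~\cite{BRS14}.

NE in graph games with unrestricted strategies are well
understood~\cite{Um08,CFGR16,GNPW23}. Proposition~\ref{prop:collapse}, which
we include for comparison, adapts the standard description of their outcomes
by winning regions. Equilibria with bounded memory are studied
in~\cite{GSW14} for discounted-sum games and in~\cite{BIT24} for games with
partial information. We know of no earlier complexity result for CKR with a
binary memory bound.

The idea of exhausting an automaton by making it repeat a message comes from
Neyman~\cite{Ne85} and from Papadimitriou and Yannakakis~\cite{PY94}, who
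used it to sustain cooperation in repeated games. That Muller objectives can
require large memory is known from~\cite{DJW97}. Checking exponentially long
words by universally quantified Boolean formulas is also standard; see,
e.g.,~\cite{Lu16}. Our contribution is a game in which these checks cannot
be avoided under CKR, and in which the players' uncertainty simulates
alternation.

\subsection*{Outline}
Sections~\ref{sec:game} and~\ref{sec:model} fix the notation for games and
epistemic models. Section~\ref{sec:vp} proves the results, which
Table~\ref{tab:results} compares with those of~\cite{NTS24}.
Section~\ref{sec:conclusion} lists the remaining questions.

\begin{table}[t]
\caption{Verification problems with Muller objectives
(``-c.'' means complete)}
\label{tab:results}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Strategies & $\VPCKR$ & $\VPCKR_{\classP}$ & $\VPNash$\\
\hline
Positional~\cite{NTS24} & $\Sigma^{\classP}_2$-hard, & coNP-hard, &
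  $\Pi^{\classP}_2$-c.\\
 & in $\coNEXPNP$ & in $\Pi^{\classP}_2$ & \\
\hline
At most $k$ states, $k$ in binary & \textbf{2EXPTIME-c.} & in $\coNEXPNP$ &
  in $\coNEXPNP$\\
\hline
Finite memory & PSPACE-c. & PSPACE-c. & PSPACE-c.\\
\hline
\end{tabular}
\end{table}

\section{Graph Game}\label{sec:game}

\paragraph{Game arena}
An arena $G=(P,V,(V_p)_{p\in P},v_0,\Delta)$ is a finite directed graph
$(V,\Delta)$ without dead ends, with an initial vertex $v_0$ and a partition
of $V$ among the players in $P$. We write $N=|V|$. A \emph{play} is an
infinite path from $v_0$, and a \emph{history} is a finite one.
A \emph{sink} is a vertex whose only edge is a self-loop.

\paragraph{Objective}
Let $\Inf(\rho)$ be the set of vertices that a play $\rho$ visits infinitely
often. A \emph{Muller objective} is given by a Boolean formula with
variables in $V$. It contains $\rho$ if the formula is true when exactly the
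vertices in $\Inf(\rho)$ are set to true. The objective $\Buchi(U)$ is given
by $\bigvee_{u\in U}u$. Each player $p$ has a Muller objective $O_p$.
The specification $O$ is also a Muller objective.

\paragraph{Strategy and memory}
A \emph{strategy} of $p$ assigns a successor of $v$ to every history $hv$
with $v\in V_p$. A profile $\mathbf{s}$ of strategies determines a play
$\out(\mathbf{s})$, its \emph{outcome}. A \emph{machine} for $p$ has a finite
set $M$ of states, an initial state, an update function $M\times V\to M$ and
a move function $M\times V_p\to V$ that respects $\Delta$. After the history
$hv$, it moves according to $v$ and the state reached by reading $h$. We call
this the state \emph{on arrival at} $v$.

We denote by $\Str$ the class of all strategies, by $\FM$ the class of those
implemented by a machine, and by $\Mem_k$ the class of those implemented by a
machine with at most $k$ states. The positional strategies form the class
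$\Pos=\Mem_1$. For a class $S$, we write $S_p$ for the strategies of $p$
in $S$.

\paragraph{Winning region}
We use the following form of finite-memory determinacy~\cite{GH82,Th97}.
For each player $p$, there are a set $U_p\subseteq V$, a machine for $p$ and
a machine for the coalition of the other players, each with at most $(N+1)!$
states, that have these properties.
\begin{itemize}
\item From any state and any vertex in $U_p$, the first machine keeps the
play in $U_p$ and ensures that $O_p$ holds.
\item From any state and any vertex outside $U_p$, the second machine ensures
that $O_p$ fails.
\end{itemize}
The states are latest appearance records. The initial record is irrelevant
because $O_p$ depends only on $\Inf(\rho)$. For a B\"uchi objective, one
state suffices. Note that no edge leads from $V_p\setminus U_p$ into $U_p$.

\section{Epistemic Model}\label{sec:model}

\paragraph{Epistemic model}
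An \emph{epistemic model} over a class $S$ consists of a finite set $W$ of
worlds and, for each player $p$, an equivalence relation $R_p$ on $W$ and a
map $\sigma_p:W\to S_p$ that is constant on each class $R_p(w)$.
The outcome of a world $w$ is $\out(\sigma(w))$, where
$\sigma(w)=(\sigma_p(w))_{p\in P}$. Player $p$ \emph{wins in} $w$ if this
outcome is in $O_p$, and \emph{loses} otherwise. A strategy $t$ of $p$
\emph{wins in} $w$ if $\out(\sigma(w)[p\mapsto t])\in O_p$, where
$[p\mapsto t]$ replaces the strategy of $p$ by $t$.

\paragraph{Rationality}
\begin{definition}[\cite{Bo15,NTS24}]
Player $p$ is \emph{rational} in $w$ if there is no $t\in S_p$ that wins in
every world of $R_p(w)$ in which $p$ wins, and also in some world of $R_p(w)$
in which $p$ loses. A world $w$ is a \emph{CKR world} if all players are
rational in every world reachable from $w$ through $\bigcup_p R_p$.
\end{definition}

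The profile of a one-world model is an NE over $S$ exactly when that world is
a CKR world. In general, suppose that $p$ loses in $w$ and that $t\in S_p$
wins in $w$. A \emph{witness against} $t$ is a world of $R_p(w)$ in which $p$
wins and $t$ does not.

\begin{lemma}\label{lem:witness}
If $w$ is a CKR world, then every such $p$ and $t$ have a witness, and this
witness is a CKR world in which $p$ plays $\sigma_p(w)$. Conversely, if
witnesses exist for all such $w$, $p$ and $t$ in a model, then all its worlds
are CKR worlds.
\end{lemma}
\begin{proof}
A strategy $t$ that wins in a world where $p$ loses refutes her rationality
there if and only if it has no witness. Every world reachable from a CKR
world is a CKR world, and $\sigma_p$ is constant on $R_p(w)$.
\qed
\end{proof}

\section{Verification Problems with Bounded Memory}\label{sec:vp}

A \emph{counterexample} over $S$ is an epistemic model over $S$ that has a
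CKR world whose outcome violates $O$.

\begin{problem}
Fix a polynomial $\pi$ with $\pi(N)\ge1$. The input consists of $G$,
$(O_p)_{p\in P}$ and $O$.
\begin{itemize}
\item $\VPCKR_S$ asks whether there is no counterexample over $S$.
\item $\VPCKR_{\classP,S}$ asks whether there is none with at most $\pi(N)$
worlds.
\item $\VPNash_S$ asks whether there is none with one world.
\end{itemize}
With the subscript $\Mem$, the input also contains $k\ge1$ in binary, and
$S=\Mem_k$.
\end{problem}

We measure the size of a model by its number of worlds. We first treat the
easier cases, and then prove the lower and upper bounds for $\VPCKR_\Mem$.

\begin{proposition}\label{prop:collapse}
Let $S$ be $\Str$, $\FM$, or $\Mem_k$ with $k\ge(N+2)!$. Then the three
problems for $S$ have the same answer as $\VPNash_\Str$. In particular, they
are PSPACE-complete for $\Str$ and $\FM$.
\end{proposition}
\begin{proof}
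Call a play \emph{consistent} if it satisfies $O_p$ for every $p$ such that
it visits $U_p$. We first show that the outcome of a CKR world $w$ over $S$
is consistent.

Let $t$ follow $\sigma_p(w)$ until the play enters $U_p$, and then follow the
winning machine of $p$. This strategy is in $S_p$. For $\Mem_k$, the two
machines can share their states, since the current vertex shows which one is
running and the winning machine may start in any state. In a world of
$R_p(w)$, the play under $t$ either visits $U_p$ and satisfies $O_p$, or
equals the outcome of that world. So there is no witness against $t$.
If the outcome of $w$ visits $U_p$, then $t$ wins in $w$, and
Lemma~\ref{lem:witness} shows that $p$ wins in $w$.

Next, let $\rho$ be a consistent play that violates $O$. There is a lasso
with fewer than $N^2+N$ positions that uses only vertices of $\rho$ and has
the same set $\Inf$. It is also consistent and violates $O$. Let all players
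follow this lasso and, if some $p$ leaves it, switch to the coalition machine
against $p$. If $p$ loses on the lasso, then the lasso avoids $U_p$, and so
does the vertex to which she deviates. Hence the profile is an NE over
$\Str$. At most $N$ players own a vertex, so each machine needs at most
$N^2+N+N(N+1)!\le(N+2)!$ states.

Thus a counterexample over any of these classes yields a one-world
counterexample over all of them. Finally, $\VPNash_\Str$ is
PSPACE-complete~\cite{CFGR16}, as noted in~\cite[Proposition~1]{NTS24}.
\qed
\end{proof}

\begin{proposition}\label{prop:small}
$\VPNash_\Mem$ and $\VPCKR_{\classP,\Mem}$ are in $\coNEXPNP$.
\end{proposition}
\begin{proof}
The outcome of a tuple of $k$-state machines is a lasso of length at most
$Nk^{|P|}$, so it can be evaluated in exponential time. Guess a model with
the permitted number of worlds, with strategies given by machines, and a
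world $w$ whose outcome violates $O$. One padded query to an NP oracle
decides whether some $k$-state machine refutes the rationality of a player in
a world reachable from $w$. This places the complements in
$\mathrm{NEXP}^{\mathrm{NP}}$.
\qed
\end{proof}

\paragraph{Local systems}
Let $n\ge0$, $d\ge1$ and $k=2^n$. We identify the set $X=\{0,1\}^n$ of
\emph{positions} with $\ZZ_k$. A \emph{word} is a map
$\gamma:X\to\{0,1\}^d$. For $\bar x\in X^4$, we write
$\gamma(\bar x)=(\gamma(x_1),\dots,\gamma(x_4))$.

\begin{definition}
A \emph{local system} consists of $n$ and $d$, in unary, and two Boolean
formulas $\varphi_1,\varphi_2$ with $4n+8d$ variables. For $j\in\{1,2\}$, let
\[
\gamma\to_j\gamma' \iff
\forall\bar x\in X^4.\ \varphi_j(\bar x,\gamma(\bar x),\gamma'(\bar x)).
\]
A set $C$ of words is \emph{closed} if it is nonempty and, for every
$\gamma\in C$ and both $j$, there is $\gamma'\in C$ with
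$\gamma\to_j\gamma'$.
\end{definition}

\begin{example}\label{ex:counter}
Read a word as a number with $k$ digits in base $2^d$, the least significant
at position $0$. We have $\gamma'=\gamma+1\bmod 2^{kd}$ if and only if the
following holds for each $x$. The digit at $x$ increases by one modulo $2^d$
if $x=0$ or the digit at $x-1$ changes from $2^d-1$ to $0$, and otherwise it
is unchanged. This is expressed by a formula of size polynomial in $n+d$.
If we take it as both $\varphi_1$ and $\varphi_2$, the only closed set is the
set of all $2^{kd}$ words.
\end{example}

\begin{lemma}\label{lem:closed}
Deciding whether a local system has a closed set is 2EXPTIME-hard.
\end{lemma}
\begin{proof}
Every language in 2EXPTIME is decided by a one-tape alternating Turing
machine in exponential space~\cite{CKS81}. We may assume that all branches
halt and that each nonhalting configuration has two transitions. Given an
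input, choose a polynomially large $n$ such that the computation fits
strictly inside the cells $0,\dots,k-1$ and all branches have fewer than
$2^k$ steps. We write a configuration as a string $\kappa$ of length $k$,
with the control state attached to the scanned cell. Let $\kappa_0$ be the
initial configuration.

For $j,\varepsilon\in\{1,2\}$, let $D_{j,\varepsilon}$ apply transition $j$
to universal configurations and transition $\varepsilon$ to existential ones,
and let it fix halting configurations. The symbol
$D_{j,\varepsilon}(\kappa)(x)$ is a function of $\kappa(x-1)$, $\kappa(x)$
and $\kappa(x+1)$. We use this local rule to define $D_{j,\varepsilon}$ on
all strings.

A word has three tracks: a string $\kappa$, a $k$-bit clock $\tau$, and a
track whose entry at $k-1$ gives a choice $\varepsilon\in\{1,2\}$. We encode
the entries in $d$ bits so that every bit string denotes some entry.
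Let $\gamma\to_j\gamma'$ hold if
\begin{enumerate}
\item $\kappa$ contains no rejecting state,
\item $\tau'=\tau+1\bmod 2^k$, and
\item $\kappa'=\kappa_0$ if $\tau'=0$, and
$\kappa'=D_{j,\varepsilon'}(\kappa)$ otherwise.
\end{enumerate}
The formula $\varphi_j$ checks these conditions at $x$ when
$\bar x=(x-1,x,x+1,k-1)$, and it is true for all other $\bar x$. The clock is
checked as in Example~\ref{ex:counter}. Given condition~2, we have $\tau'=0$
exactly when the clock bit at $k-1$ changes from $1$ to $0$. The string
$\kappa_0$ is blank outside the input. Hence $\varphi_j$ has polynomial size.

Call a reachable configuration \emph{good} if the machine accepts from it.
We show that $\kappa_0$ is good if and only if there is a closed set.

($\Longrightarrow$) The words whose first track is good form a closed set.
Indeed, a good $\kappa$ is not rejecting, and for each $j$ some
$D_{j,\varepsilon'}(\kappa)$ is good.

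($\Longleftarrow$) Let $C$ be closed. Following successors until the clock
wraps around gives a word in $C$ with $\kappa=\kappa_0$ and $\tau=0$.
It suffices to prove the following by induction on $h$: if a word of $C$ has
a reachable $\kappa$ from which all branches halt within $h\le2^k-1-\tau$
steps, then $\kappa$ is good. A halting $\kappa$ is accepting by condition~1.
Otherwise $h\ge1$, so the clock does not wrap in the next step. For each $j$,
the set $C$ contains a word with a configuration
$D_{j,\varepsilon'}(\kappa)$ and clock $\tau+1$. These configurations are
good by induction. They include both successors of $\kappa$ if it is
universal, and at least one if it is existential. So $\kappa$ is good.
\qed
\end{proof}

\paragraph{Cards}
Fix a local system. A \emph{card} is a triple $(\lambda,\mu,\gamma)$, where
$\gamma$ is a word and $\lambda,\mu\in\ZZ_3$ are its \emph{label} and its
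\emph{parent label}. The \emph{table} of the card is the map
$x\mapsto(\lambda,\mu,\gamma(x))$, with values encoded in $d+4$ bits.
A card $(\lambda',\mu',\gamma')$ \emph{obeys} $(\lambda,\mu,\gamma)$ if
\begin{equation}\label{eq:obey}
\lambda'\ne\mu \implies
\bigl(\mu'=\lambda \ \text{ and }\ \gamma\to_{\lambda'-\mu}\gamma'\bigr),
\end{equation}
where $\lambda'-\mu$ is read as $1$ or $2$. Two cards are \emph{compatible}
if each obeys the other.

Let $\Phi(\bar x,\bar\alpha,\bar\beta)$, for $\bar x\in X^4$ and
$\bar\alpha,\bar\beta\in(\{0,1\}^{d+4})^4$, be a polynomial-size formula that
states the following.
\begin{itemize}
\item The $\alpha_i$ all carry the same valid codes of a label and a parent
label, and $x_i=x_{i'}$ implies $\alpha_i=\alpha_{i'}$. The same holds for
the $\beta_i$.
\item The two instances of~\eqref{eq:obey}, one in each direction, hold for
these labels when each $\to_j$ is replaced by $\varphi_j$ evaluated on
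$\bar x$ and the word components of $\bar\alpha$ and $\bar\beta$.
\end{itemize}

\begin{lemma}\label{lem:phi}
Maps $F^A_i,F^B_i:X\to\{0,1\}^{d+4}$ $(1\le i\le4)$ satisfy
$\Phi\bigl(\bar x,(F^A_i(x_i))_i,(F^B_i(x_i))_i\bigr)$ for all $\bar x$ if
and only if all $F^A_i$ are the table of one card, all $F^B_i$ are the table
of one card, and the two cards are compatible.
\end{lemma}
\begin{proof}
Taking $x_1=\dots=x_4$ in the first item shows that the four maps of each
family coincide. Taking arbitrary $x_1$ and $x_2$ shows that their labels and
parent labels are constant. The second item, over all $\bar x$, is then
exactly compatibility. The converse is immediate.
\qed
\end{proof}

\paragraph{The game}
We construct a game with players $A$, $B$ and a judge $J$, and with memory
bound $k=2^n$. From now on, $p$ and $q$ range over $\{A,B\}$, $\bar p$ is the
other member of $\{A,B\}$, and $\ell$ ranges over $\ZZ_3$.

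A \emph{field} of length $m$ is a chain of $m$ diamonds owned by one player.
Each diamond has an entry vertex with two successors, marked $0$ and $1$,
which both lead to whatever follows the diamond. In crossing the field, its
owner \emph{writes} a string of $m$ bits. The field is \emph{stable} in a
play $\rho$ if exactly one marked vertex of each diamond is in $\Inf(\rho)$.
These vertices then spell its \emph{value}. Fields of length $0$ are omitted
from the arena and count as stable.

The main part of the arena is the \emph{circuit}
\[
\bigl(Q_i\;L^A_i\;E^A_i\;L^B_i\;E^B_i\bigr)_{i=1,\dots,4}\quad
Q^A\;Q^B\quad[\text{six checkpoints}]\quad E^A\;E^B,
\]
whose end leads back to its beginning. One traversal is a \emph{round}.
The \emph{query fields} $Q_i$ and $Q^p$ belong to $J$ and have length $n$.
The \emph{echo fields} $E^p_i$ and $E^p$ belong to $p$ and have length $n$.
The fields $L^p_i$ belong to $p$ and have length $d+4$. There is one
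\emph{checkpoint} for each pair $(q,\ell)$, in any fixed order. It has three
vertices $u_{q,\ell}$, $y_{q,\ell}$ and $o_{q,\ell}$, and is entered at
$u_{q,\ell}$.

Outside the circuit, there are the initial vertex $a$, vertices $b$ and $c$,
six \emph{gates} $r_{p,\ell}$, and five sinks $z,z_A,z_B,e_A,e_B$ owned by
$J$. The remaining edges are as follows.
\[
\begin{array}{c|c|l}
\text{vertex}&\text{owner}&\text{successors}\\ \hline
a&A&b,\ r_{A,0},\ r_{A,1},\ r_{A,2}\\
b&B&c,\ r_{B,0},\ r_{B,1},\ r_{B,2}\\
c&J&z_A,\ z_B,\ \text{the first vertex of the circuit}\\
r_{p,\ell}&J&e_p,\ u_{\bar p,\ell}\\
u_{q,\ell}&q&y_{q,\ell},\ o_{q,\ell}\\
y_{q,\ell}&J&z,\ o_{q,\ell}\\
o_{q,\ell}&\bar q&e_{\bar q},\ \text{the next vertex of the circuit}
\end{array}
\]
We call $a$ and $b$ the \emph{opening vertices} of $A$ and $B$. Each is
reached by a unique history. A player $p$ \emph{exits} when she moves from an
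$o$-vertex to $e_p$. Intuitively, by moving to $r_{p,\ell}$ she bets that the
label of $\bar p$ is not $\ell$. Her opponent can reject the bet by moving to
$y_{\bar p,\ell}$.

Let $O_p=\Buchi(\{z_p,e_p\})$ and $O=\Buchi(V\setminus\{z_A,z_B\})$.
The judge wins if the play reaches $e_A$ or $e_B$. She also wins if it stays
in the circuit forever, all query fields are stable, and at least one of the
following conditions fails.
\begin{description}
\item[(H1)] All fields of $A$ and $B$ are stable. Each $E^p_i$ has the value
of $Q_i$, and each $E^p$ has the value of $Q^p$.
\item[(H2)] The values of $(Q_i)_i$, $(L^A_i)_i$ and $(L^B_i)_i$ satisfy
$\Phi$.
\item[(H3)] If $y_{q,\ell}$ is visited infinitely often, then the label in
the value of $L^q_1$ is~$\ell$.
\end{description}
She loses all other plays. The arena has $\Theta(n+d)$ vertices, and all
objectives are given by formulas computable in polynomial time.

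The only plays that violate $O$ are $abc\,z_A^\omega$ and $abc\,z_B^\omega$.
Call a world \emph{regular} if it has one of these outcomes. In a regular
world, $J$ loses and exactly one of $A$ and $B$ wins. We refer to these two
players as its \emph{winner} and its \emph{loser}.

\begin{lemma}\label{lem:complete}
If the local system has a closed set, then the game has a counterexample over
$\Mem_k$.
\end{lemma}
\begin{proof}
For a card $f$, we define the \emph{honest} strategy of $p$ with card $f$.
Its state is an $n$-bit register, which is overwritten bit by bit whenever
$J$ writes in a field $Q_i$ or in $Q^p$. It moves from $a$ to $b$ if $p=A$,
and from $b$ to $c$ if $p=B$. In $L^p_i$, it writes the entry of the table of
$f$ at the position in the register. In its echo fields, it writes the
register. At $u_{p,\ell}$, it moves to $y_{p,\ell}$ if and only if $\ell$ is
the label of $f$. It never exits. This strategy is in $\Mem_k$.

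Let $s^q_J$ be the positional strategy of $J$ that moves from $c$ to $z_q$,
from every gate into the circuit, and from every $y$-vertex to $z$, and that
writes zeros in the query fields.

Let $C$ be closed. The worlds are the triples $(q,f,g)$ with
\[
f=(\lambda,\mu,\gamma),\quad g=(\lambda',\lambda,\gamma'),\quad
\gamma,\gamma'\in C,\quad \lambda'\ne\mu,\quad
\gamma\to_{\lambda'-\mu}\gamma'.
\]
There is at least one such triple. In it, $q$ plays honestly with $f$,
$\bar q$ plays honestly with $g$, and $J$ plays $s^q_J$. Each player
considers two worlds equivalent when she has the same strategy in both.
The world $(q,f,g)$ is regular with winner $q$. Its cards are compatible:
$g$ obeys $f$ by definition, and $f$ obeys $g$ because the label of $f$ is
the parent label of $g$. We verify the converse part of
Lemma~\ref{lem:witness}.

No strategy of $J$ wins in any world. The play starts with $abc$, so it
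visits no gate, and honest players never exit. If it stays in the circuit
with stable query fields, then (H1) and (H3) hold by honesty, and (H2) holds
by Lemma~\ref{lem:phi}.

Now let $p=\bar q$ be the loser of $(q,f,g)$, and let $t$ be a strategy of
$p$ that wins in this world. At her opening vertex, $t$ must move to a gate
$r_{p,\ell}$, since otherwise the play ends in $z_q$. Moreover
$\ell\ne\lambda$, since otherwise the play continues with
$u_{q,\ell}\,y_{q,\ell}\,z^\omega$. Choose $\gamma''\in C$ with
$\gamma'\to_{\ell-\lambda}\gamma''$. Then
$(p,g,(\ell,\lambda',\gamma''))$ is a world in which $p$ has the same
strategy and wins. In that world, $t$ again moves to $r_{p,\ell}$, and the
play ends in $z$ because the label of $q$ is now $\ell$. So this world is a
witness against $t$.

Hence all worlds are CKR worlds, and all of them violate $O$.
\qed
\end{proof}

For the converse, we must control arbitrary machines in an arbitrary model
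over $\Mem_k$. Fix, for each strategy in $\Mem_k$, one machine with at most
$k$ states that implements it.

\begin{lemma}\label{lem:regular}
Every strategy $s$ that $p\in\{A,B\}$ plays in some regular CKR world can be
assigned a card, depending only on $s$, such that the following hold.
\begin{enumerate}
\item[(a)] The two cards in any regular CKR world are compatible.
\item[(b)] The strategy $s$ does not exit after any history.
\item[(c)] If $\ell$ is not the label of its card, then $s$ moves to
$o_{p,\ell}$ after every history that ends in $u_{p,\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be a regular CKR world. A \emph{test} is a positional strategy of $J$
that moves from each gate $r_{p,\ell}$ to $e_p$, from $c$ into the circuit,
and from each $y_{q,\ell}$ to $o_{q,\ell}$. There is one test for each choice
of strings $(x_1,\dots,x_4,x^A,x^B)\in X^6$ to write in the query fields.

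\emph{No test wins in $w$.}
Suppose that a test $t$ does. By Lemma~\ref{lem:witness}, there is a world
$w'$ in which $J$ plays $\sigma_J(w)$ and wins, while $t$ does not win.
Since $t$ wins whenever a gate is visited, the strategies of $A$ and $B$ in
$w'$ produce the history $abc$. After this history, $\sigma_J(w)$ moves to
$z_A$ or $z_B$, because $w$ is regular. So $J$ loses in $w'$, a
contradiction.

Consider the play of any test against $\sigma_A(w)$ and $\sigma_B(w)$.
It enters the circuit from $c$. The test never leaves the circuit, and an
exit would let $J$ win. So the play stays in the circuit and satisfies
(H1)--(H3). Call a round of this play \emph{late} if it visits only vertices
that the play visits infinitely often. All but finitely many rounds are late,
and in a late round the string written in each field is its value.

\emph{The cards.}
Fix $p$ and $i$. The fields $L^p_i$ and $E^p_i$ are consecutive and belong to
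$p$. Hence the state of her machine on arrival at the first vertex of $L^p_i$
determines what she writes in both. By (H1), all $k$ strings appear in
$E^p_i$ in late rounds of tests. The machine has at most $k$ states, so the
map from states to these strings is a bijection. Define $F^p_i(x)$ as the
string written in $L^p_i$ from the unique state that writes $x$ in $E^p_i$.
This map depends only on the machine.

In a late round of the test with queries $\bar x$, player $p$ writes $x_i$ in
$E^p_i$, and therefore $F^p_i(x_i)$ in $L^p_i$. By (H2), these strings satisfy
$\Phi$ for every $\bar x$. Lemma~\ref{lem:phi} shows that $F^A_1$ and $F^B_1$
are the tables of compatible cards. This defines the cards and proves~(a).

\emph{The checkpoints.}
Let $v$ be one of the vertices $u_{q,\ell}$ or $o_{q,\ell}$. Every round of
every test visits $v$. Between $v$ and the end of $E^B$, the judge moves only
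at $y$-vertices, where all tests agree. Hence the pair of states of $A$ and
$B$ on arrival at $v$ determines the pair of strings that they next write in
$E^A$ and $E^B$. By (H1), all $k^2$ pairs of strings appear in late rounds of
tests. There are at most $k^2$ pairs of states, so each of them occurs at $v$
in a late round of some test.

In such a round nobody exits, and by (H3) the vertex $y_{q,\ell}$ is visited
only if $\ell$ is the label of $q$. The move at $v$ depends only on the state
of its owner, and we have just covered all her states. So (b) and (c) hold
after all histories.
\qed
\end{proof}

\begin{lemma}\label{lem:step}
Let $w$ be a regular CKR world with loser $p$, and let $\ell$ differ from the
label of its winner. Then the model has a regular CKR world in which $p$ has
the same card, $p$ is the winner, and the label of $\bar p$ is $\ell$.
\end{lemma}
\begin{proof}
Let $t$ be a positional strategy of $p$ that moves from her opening vertex to
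$r_{p,\ell}$ and exits whenever it can. Then $t$ wins in every regular CKR
world in which the label of $\bar p$ is not $\ell$. Indeed, the play reaches
$r_{p,\ell}$, and $J$ moves either to $e_p$ or to $u_{\bar p,\ell}$. In the
latter case, $\bar p$ moves to $o_{\bar p,\ell}$ by
Lemma~\ref{lem:regular}(c), and $t$ exits.

In particular, $t$ wins in $w$. Let $w'$ be a witness against $t$. It is a
CKR world in which $p$ plays $\sigma_p(w)$ and wins. The sink $e_p$ can be
entered only from a gate $r_{p,\ell'}$ or by an exit of $p$. The strategy
$\sigma_p(w)$ does not move to a gate, because $w$ is regular and the opening
vertex has a unique history. It does not exit, by
Lemma~\ref{lem:regular}(b). So the outcome of $w'$ ends in $z_p$, and $w'$ is
regular. Since $t$ does not win in $w'$, the label of $\bar p$ in $w'$ is
$\ell$.
\qed
\end{proof}

\begin{lemma}\label{lem:sound}
If the game has a counterexample over $\Mem_k$ with set of worlds $W$, then
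the local system has a closed set of size at most $|W|$.
\end{lemma}
\begin{proof}
Call a regular CKR world \emph{aligned} if the parent label of its loser is
the label of its winner. Let $C$ be the set of words on the losers' cards in
aligned worlds. Clearly $|C|\le|W|$.

Take any regular CKR world. Let $(\lambda,\mu,\gamma)$ be the card of its
loser and $\lambda^*$ the label of its winner. For each
$\ell\notin\{\lambda^*,\mu\}$, Lemma~\ref{lem:step} gives a regular CKR world
whose winner has the card $(\lambda,\mu,\gamma)$ and whose loser has a card
$(\ell,\mu',\gamma')$. These cards are compatible and $\ell\ne\mu$.
By~\eqref{eq:obey}, we have $\mu'=\lambda$ and $\gamma\to_{\ell-\mu}\gamma'$.
So the new world is aligned, and $\gamma'\in C$.

A counterexample has a regular CKR world, and some $\ell\in\ZZ_3$ lies
outside $\{\lambda^*,\mu\}$. Hence $C$ is nonempty. If the world we started
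from is aligned, then $\lambda^*=\mu$, so both $\ell=\mu+1$ and $\ell=\mu+2$
are allowed. Thus every $\gamma\in C$ has both a $\to_1$-successor and a
$\to_2$-successor in $C$.
\qed
\end{proof}

We now turn to the matching upper bound, for any number of players.

\begin{lemma}\label{lem:upper}
Let $K=(kN)^{kN|P|}$. The existence of a counterexample over $\Mem_k$ can be
decided in time polynomial in $K$ and the input size. If there is a
counterexample, there is one with at most $K$ worlds.
\end{lemma}
\begin{proof}
We run the deletion procedure of~\cite{Bo15} on machines. There are at most
$K$ tuples of machines with state set $\{1,\dots,k\}$ and initial state $1$.
Start with all of them, and regard the current set as a model in which each
player knows exactly her own machine. As long as there are a tuple, a player
who loses in it, and a $k$-state machine of that player that wins in it and
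has no witness, delete that tuple. This takes time polynomial in $K$ and the
input size. By Lemma~\ref{lem:witness}, all remaining tuples are CKR worlds
of the remaining model.

Conversely, take any model over $\Mem_k$ and represent each strategy by one
fixed machine of the above form. No tuple of a CKR world is deleted: when the
first such tuple was deleted, the witness given by Lemma~\ref{lem:witness}
would still have been present. So there is a counterexample if and only if
some remaining tuple violates $O$, and in that case the remaining model is
one.
\qed
\end{proof}

\begin{theorem}\label{th:main}
$\VPCKR_\Mem$ is 2EXPTIME-complete. It is 2EXPTIME-hard already for three
players, when the specification and two of the three objectives are B\"uchi
objectives.
\end{theorem}
\begin{proof}
The number $K$ in Lemma~\ref{lem:upper} is at most doubly exponential in the
input size, which gives membership. By Lemmas~\ref{lem:complete}
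and~\ref{lem:sound}, a local system has a closed set if and only if its game,
with $k=2^n$, has a counterexample. Hardness follows from
Lemma~\ref{lem:closed}, since 2EXPTIME is closed under complement.
\qed
\end{proof}

\begin{theorem}\label{th:size}
For all $n\ge0$ and $d\ge1$, there is a three-player instance with $k=2^n$,
with $N=\Theta(n+d)$ vertices and with formulas of size polynomial in $n+d$,
that has a counterexample over $\Mem_k$ but none with fewer than $2^{kd}$
worlds. For $d>n$, this bound is $2^{\Omega(kN)}$. On the other hand, every
three-player instance that has a counterexample over $\Mem_k$ has one with
$2^{O(kN\log(kN))}$ worlds.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:complete} and~\ref{lem:sound} to
Example~\ref{ex:counter}. The last statement follows from
Lemma~\ref{lem:upper}.
\qed
\end{proof}

For $d=n+1$, we have $k=2^{\Theta(N)}$, and a counterexample needs
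$2^{2^{\Omega(N)}}$ worlds. So any bound of the form $2^{N^{O(1)}}$ on the
number of worlds, and in particular a polynomial bound, accepts infinitely
many instances whose specification can fail under CKR.

Neither the binary encoding nor the judge's Muller objective can be dropped
from Theorem~\ref{th:main}.

\begin{corollary}
$\VPCKR_\Mem$ is in EXPTIME if $k$ is given in unary, and also if all players
have B\"uchi objectives.
\end{corollary}
\begin{proof}
For unary $k$, the number $K$ is singly exponential. For B\"uchi objectives,
the machines of Section~\ref{sec:game} have one state, so the proof of
Proposition~\ref{prop:collapse} applies to all $k\ge N^2+2N$. For these $k$
the problem is in PSPACE, and for smaller $k$ we use Lemma~\ref{lem:upper}.
\qed
\end{proof}

\begin{remark}
Lemmas~\ref{lem:regular}--\ref{lem:sound} use only positional deviations,
while the model in Lemma~\ref{lem:complete} withstands arbitrary deviations.
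Hence the lower bounds in Theorems~\ref{th:main} and~\ref{th:size} remain
true if worlds carry strategies in $\Mem_k$ but rationality is tested against
any class of deviations between $\Pos$ and $\Str$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We analyzed verification under CKR for finite-memory strategies in turn-based
games with Muller objectives. Without a memory bound, the problem coincides
with verification over NE and is PSPACE-complete. With a bound given in
binary, it is 2EXPTIME-complete, and doubly exponentially many worlds can be
necessary to refute a specification.

Our lower bounds use three players. With one player, the profiles of CKR
worlds are exactly the NE, so Proposition~\ref{prop:small} applies.
The two-player case remains open. The counting argument in
Lemma~\ref{lem:regular} also depends on the exact value of $k$, and we do not
know whether the hardness persists when the memory bound is specified only up
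to a constant factor.

\end{document}
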